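# Learning with vague feature feedback: the price of ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

An annotator who highlights a word in a document points to several latent topics at once, and only one of them need be the reason for the label. Existing guarantees for this *vague feature feedback* assume that the spurious topics average out. We ask what can be learned when they do not. We study the probabilistic disjunction model with $T$ topics, where each label comes with an arbitrary list of at most $c$ topics that contains the responsible one. For every fixed $c$, we give a polynomial-time algorithm that learns under any distribution of documents. It can be run with statistical queries of tolerance $T^{-c/2-O(1)}$, and we prove that the coefficient $1/2$ is optimal. We also show that mistakes cost more than ambiguity: if the annotator names a single topic and is right 99% of the time, there is no polynomial statistical query learner.

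## 1 INTRODUCTION

A person who labels a document can usually point to the word that settled the matter. Poulis and Dasgupta [2017] observed that such feedback is vague, because the classifier works with topics and a word belongs to several of them. In their *probabilistic disjunction model* (PDM), a document takes the label of one of its predictive topics, chosen at random in proportion to its weight. They showed that fitting a PDM to labels alone is NP-hard, and that with feature feedback it is enough to count how often each topic is selected with each label.

Their analysis requires that no topic be persistently selected with a label it does not predict. But ambiguity in language is persistent. Suppose the annotator highlights "serve" whenever a document is labeled "sports" on account of tennis. Each time, the word triggers a topic about tennis and an irrelevant topic about restaurants. The two topics receive identical counts, however many documents are labeled.

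The annotator in this example has made no mistake: the true reason is always among the topics selected. Is that alone enough for efficient learning? And how does the cost grow with the number of topics selected?

**Contributions.** We call feedback *$c$-vague* if it is a set of at most $c$ topics that includes the responsible one. The other topics, which we call decoys, may depend in any way on the document, the label and the target model.

Our first result is a learning algorithm for $c$-vague feedback. It needs no assumption on the documents, and the predictive topics may carry an arbitrarily small part of their weight. If $s$ topics are predictive, it reaches error $\epsilon$ from $(2cs/\epsilon)^{O(c)}$ examples with binary labels, regardless of the total number of topics $T$.

Our second result shows that $c$ must appear in the exponent. For efficient statistical query learners, the optimal tolerance is $T^{-c/2\pm O(1)}$. In this model, therefore, vague feedback makes the PDM learnable with polynomial resources exactly when $c$ is bounded.

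Finally, we show that the responsible topic cannot be allowed to go missing. Any fixed rate of error rules out polynomial statistical query learning, even if the annotator names just one topic.

Section 2 discusses earlier work. Section 3 gives the model and the algorithm, and Section 4 gives the lower bounds. All proofs are in the appendix.

## 2 RELATED WORK

The closest work is that of Poulis and Dasgupta [2017]. Their Assumption 1 excludes persistent spurious associations, and their Assumption 2 requires each predictive topic to be selected often enough. Vague feedback in our sense satisfies the second, with constant $c_o=1$, and may violate the first completely. Later theory has treated per-example feedback for linear classifiers [Visotsky et al., 2019] and discriminative feature feedback [Dasgupta et al., 2018], including imperfect teachers [Dasgupta and Sabato, 2020, Sabato, 2022]. In those models the feedback refers directly to the learner's features.

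A list containing the responsible topic can be viewed as a *partial label*. The standard guarantees for partial labels require that no wrong candidate always accompany the true one [Cour et al., 2011, Liu and Dietterich, 2014]. The efficient algorithms of Fotakis et al. [2021] require a coarsening that is drawn independently of the example and preserves information about the fine label. The tennis example violates both conditions. Indeed, our learner may never discover which topics are predictive.

Several of our tools are borrowed. The first stage of the algorithm resembles elimination for conjunctions [Valiant, 1984], and the second is in the spirit of proportional allocation [Agrawal et al., 2018]. The third adapts the specialists method of Freund et al. [1997]. Their guarantees weight each example by the mass that the comparator places on it, and so say little when this mass is tiny. Our first two stages use the feedback to remove that limitation. We estimate vectors by a method of Feldman et al. [2017].

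The lower bounds follow the approach of Feldman et al. [2015] to planted constraint satisfaction. They also use Beigel's [1994] argument for the odd-max-bit function, in dual form (compare Thaler [2016]), and a dual polynomial for OR in the style of Špalek [2008]. The hard models are close to the probabilistic decision lists of Kearns and Schapire [1994]. The new difficulty is to keep the target hidden while showing the learner the responsible topic.

## 3 PROBABILISTIC DISJUNCTIONS WITH VAGUE FEEDBACK

A PDM is given by a map $\ell:[T]\to[k]\cup\{?\}$, where $k\ge2$. Its predictive topics are $P=\{t:\ell(t)\ne\,?\}$, and the learner knows a bound $s$ with $|P|\le s\le T$. A document is a probability vector $\theta$ on $[T]$, and we write $\theta(B)=\sum_{t\in B}\theta_t$. Examples are drawn independently, as follows.

- Draw $\theta$ from an unknown distribution under which $\theta(P)>0$.
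- Draw the *responsible topic* $R\in P$, with $\Pr(R=t\mid\theta)=\theta_t/\theta(P)$. The label is $Y=\ell(R)$.
- Draw a set $S\subseteq[T]$ from an unknown conditional distribution given $(\theta,R)$.

The learner sees $(\theta,Y,S)$.

**Definition.** *The feedback is $c$-vague if $R\in S$ and $|S|\le c$ with probability one.*

Let $p^*(\theta)\in\mathbb R^k$ be the conditional distribution of $Y$. The goal is a predictor $p$, which sees only the document, with small

$$\mathrm{err}(p)=\mathbb E\,\|p(\theta)-p^*(\theta)\|_2^2 .$$

Predicting the most likely label under $p$ then comes within $\sqrt{2\,\mathrm{err}(p)}$ of the Bayes risk.

One might hope to output a PDM. A small change to the reduction of Poulis and Dasgupta shows that this is too much to ask.

**Theorem 1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm given 3-vague feedback can find, in time $\mathrm{poly}(T,1/\epsilon)$ and with probability $2/3$, a topic labeling whose PDM has error at most $\epsilon$. This holds for $k=2$.*

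(Proved in Section A.1.) We therefore use a richer kind of predictor.

### 3.1 Learning from Vague Feedback

The main obstacle is the unknown denominator $\theta(P)$, which can vary over many orders of magnitude. Feedback helps because $R$ is unlikely to be much lighter than any other predictive topic. Some member of $S$ thus indicates the scale of $\theta(P)$.

We cannot simply fit one model for each value of $S$. The set is unavailable at prediction time, and conditioning on it distorts the labels. Instead we use the feedback to divide the *documents* into cells, in most of which one of $c$ known topics indicates the scale.

Given $0<\epsilon<1$, set $\kappa=\epsilon/50$ and

$$N=\big(1+\min\{T,(cs/\kappa)^7\}\big)^c,\qquad \alpha=\frac{\kappa}{c^2},\qquad M=\frac{c^2s^2}{\kappa^3},$$

$$h_0=\frac{\kappa}{s^2M},\qquad h=\frac{h_0}{M},\qquad J=\lceil\log_4(N/\kappa)\rceil,\qquad \zeta=\frac hJ .$$

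To *estimate* a vector of expectations will mean to find it within $\ell_1$ distance $\zeta$, using fresh examples. Estimates carry hats, and estimates of nonnegative quantities are taken to be nonnegative.

**Finding regions.** Algorithm 1 finds two sets $H_0\subseteq H$ of frequently selected topics. A *signature* is a sequence of at most $c$ distinct topics of $H$. The signature $\Gamma$ of an example lists $S\cap H$ by decreasing weight in $\theta$, with ties broken by index. For each signature, the algorithm collects inequalities that its documents almost always satisfy. These define a region.

---
**Algorithm 1** Regions

1. For each topic $u$, find $\hat f_u$ within $h$ of $f_u=\Pr(u\in S)$.
2. Set $H=\{u:\hat f_u\ge2h\}$ and $H_0=\{u:\hat f_u\ge2h_0\}$.
3. Estimate the vectors with entries $q_G=\Pr(\Gamma=G)$ and $v_{Gtu}=\Pr(\Gamma=G,\ \theta_u>M\theta_t)$, over all signatures $G$ and all $t\in G$, $u\in H_0$.
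4. Say that $G$ *adopts* $(t,u)$ if $\hat v_{Gtu}\le\alpha\hat f_u\hat q_G$.
5. Set $A_G=\{\theta:\theta_u\le M\theta_t\text{ for every }(t,u)\text{ adopted by }G\}$.
---

**Dividing documents among regions.** The regions overlap, and a rare, unreliable signature may have a very large region. Algorithm 2 gives each signature $G$ a share $\pi_G(\theta)$ of each document, subject to a capacity proportional to the frequency of $G$. We call the function $\pi_G$ a *cell*, and write $\pi_\bot=1-\sum_G\pi_G$ for the unassigned share.

---
**Algorithm 2** Cells

Start with every signature active, with $\pi_G\equiv0$ and load $L_G=0$. Repeat $J$ times:

1. Let $n(\theta)$ be the number of active $G$ with $\theta\in A_G$. Define the offer $o_G(\theta)=\pi_\bot(\theta)/n(\theta)$ for these $G$, and $o_G(\theta)=0$ for the others.
2. Estimate the vector $(\mathbb E\,o_G)_G$.
3. For each active $G$, set $\rho_G=1$ if $L_G+\hat o_G\le\hat q_G/\kappa$. Otherwise choose $\rho_G\in[0,1)$ with $L_G+\rho_G\hat o_G=\hat q_G/\kappa$.
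4. For each active $G$, add $\rho_Go_G$ to $\pi_G$ and $\rho_G\hat o_G$ to $L_G$. Deactivate $G$ if $\rho_G<1$.
---

**Predicting within a cell.** We measure topic $u$ on the scale of topic $t$ by

$$x_{tu}(\theta)=\min\{1,\theta_u/(M\theta_t)\},$$

with $x_{tu}=0$ if $\theta_t=0$. Cell $G$ keeps a probability vector $w_G$ on triples $(t,u,y)\in G\times H_0\times[k]$. There are at most $I=c|H_0|k$ such triples. With $e_y$ the $y$th unit vector, the cell predicts

$$p_G(\theta)=\frac{\sum_{t,u,y}w_{G,tuy}\,x_{tu}(\theta)\,e_y}{\sum_{t,u,y}w_{G,tuy}\,x_{tu}(\theta)},\tag{1}$$

or the uniform distribution $p_{\rm unif}$ if the denominator is zero.

---
**Algorithm 3** Predictor

Start with every $w_G$ uniform. Repeat $\lceil2h^{-2}\ln I\rceil$ times:

1. Estimate the vector with entries $g_{G,tuy}=\mathbb E\big[\pi_G\,x_{tu}\,\langle e_y-p_G,\ e_Y-p_G\rangle\big]$.
2. Clip each estimate to $[-2L_G,2L_G]$, obtaining $\tilde g_{G,tuy}$.
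3. For each $G$ with $L_G>0$, multiply $w_{G,tuy}$ by $\exp\big(h\,\tilde g_{G,tuy}/(2L_G)\big)$ and renormalize $w_G$.

Output $\hat p=\sum_G\pi_G\,\bar p_G+\pi_\bot\,p_{\rm unif}$, where $\bar p_G$ is the average of the predictors $p_G$ used in step 1.

---

### 3.2 Theoretical Guarantees

A *statistical query* of tolerance $\tau$ specifies a function $\phi(\theta,Y,S)\in[-1,1]$ and receives some number within $\tau$ of $\mathbb E\phi$ [Kearns, 1998]. Below, poly denotes a fixed polynomial in $c,s,k,1/\epsilon$ and, in part (a), $\ln(1/\delta)$. Its degree does not depend on $c$.

**Theorem 2.** *For every PDM, every distribution of documents and every source of $c$-vague feedback, Algorithms 1–3 return a predictor with $\mathrm{err}(\hat p)\le\epsilon$. They can be implemented in either of two ways:*

*(a) with $N\cdot\mathrm{poly}$ examples and $(N^2+NT)\cdot\mathrm{poly}$ arithmetic operations, succeeding with probability at least $1-\delta$;*

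*(b) with $(N+T)\cdot\mathrm{poly}$ statistical queries of tolerance $N^{-1/2}/\mathrm{poly}$.*

(Proved in Section A.2.) Since $N\le(1+(50cs/\epsilon)^7)^c$, the number of labels is bounded independently of the number of irrelevant topics. Since also $N\le(T+1)^c$, tolerance $T^{-c/2-O(1)}$ suffices for fixed $c$, $k$ and $\epsilon$.

## 4 THE LIMITS OF VAGUE FEEDBACK

A learner with unlimited time needs no feedback. Minimizing squared loss over all topic labelings succeeds with $O(s\ln(Tk)/\epsilon^2)$ labels, by Hoeffding's inequality and a union bound. The limits in this section are therefore computational. We prove them for statistical query learners, which may query the feedback as well as the label and may output any predictor.

### 4.1 The Exponent Is Optimal

**Theorem 3.** *For every $c\ge3$ there is an $\epsilon>0$ with the following property. For every $0<\xi\le1/2$ there is an $a>0$ such that, for all large $T$, no learner making at most $\exp(T^a)$ queries of tolerance*

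$$T^{-(c-1)/2+\xi}$$

*achieves error at most $\epsilon$, with probability at least $1/2$, on all binary PDMs with $T$ topics and $c$-vague feedback.*

(Proved in Section B.) In the hard instance, each document has $c-1$ very heavy pairs of topics, called guards. Usually some guard is predictive, and the label is then a fair coin. On a small constant fraction of documents no guard is predictive, and a lighter topic determines the label. The annotator always lists one topic from each guard, along with one further topic. On the informative documents this last topic is the responsible one. On the others it is a decoy, distributed so as to cancel every low-order trace that the informative documents leave.

Theorems 2 and 3 agree up to an additive constant in the exponent. They also give a dichotomy, because $c$-vague feedback is $c'$-vague for all $c'\ge c$.

**Corollary 4.** *PDMs with $c(T)$-vague feedback can be learned with $\mathrm{poly}(T,k,1/\epsilon)$ queries of tolerance $1/\mathrm{poly}(T,k,1/\epsilon)$ if and only if $c(T)$ is bounded.*

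### 4.2 Mistakes versus Ambiguity

Now suppose the annotator commits to one topic. Call the feedback *$\eta$-faulty* if $|S|=1$ and $\Pr(S=\{R\}\mid\theta,R)\ge1-\eta$ for all $\theta$ and $R$.

**Theorem 5.** *For every $0<\eta<1$ and every $b>0$ there are $\epsilon,a>0$ such that, for all large $T$, no learner making at most $\exp(T^a)$ queries of tolerance $T^{-b}$ achieves error at most $\epsilon$, with probability at least $1/2$, on all binary PDMs with $T$ topics and $\eta$-faulty feedback.*

(Proved in Section B.) Faulty feedback satisfies Assumption 2 of Poulis and Dasgupta with $c_o=1-\eta$, so that assumption alone does not suffice for efficient statistical query learning. In the worst case, a list of ten topics that always includes the right one is asymptotically more useful than a single topic that is right 99% of the time.

## Conclusion

A probabilistic disjunction can be learned efficiently even when the feedback is persistently misleading, provided that the true reason is always on a short list. Each additional entry on the list costs a factor of about $\sqrt T$ in the precision required of statistical queries.

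Our lower bounds are confined to the statistical query model. The matching exponents concern tolerance, and direct access to examples might allow a smaller sample than Theorem 2 uses, as it does for planted satisfiability [Feldman et al., 2015]. The hard instances also use widely varying topic weights, decoys that depend on the document, and an accuracy $\epsilon$ that shrinks as $c$ grows. It would be useful to know whether removing any of these features lowers the cost.

# Appendix

## A Learning from vague feedback

### A.1 Proof of Theorem 1

We use labels $\{0,1\}$, and let a topic labeling predict uniformly on documents with no predictive topic. We reduce from one-in-three satisfiability, which is NP-complete [Schaefer, 1978]. Assume that each clause has three distinct variables and that every variable occurs.

Create a topic for each literal. For each variable, create a document uniform on its two literals, whose label is 1 with probability $1/2$. For each clause, create a document uniform on its three literals, whose label is 1 with probability $1/3$. Draw uniformly from these documents, say $m$ in all, and let $S$ be the support of the document. This distribution can be sampled efficiently. If the formula has a solution, the distribution comes from a PDM with 3-vague feedback: label each literal by its truth value.

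On these documents, any topic labeling predicts probabilities in $\{0,\frac13,\frac12,\frac23,1\}$. One wrong prediction contributes at least $1/(18m)$ to the error, so a labeling with error at most $1/(20m)$ is exact on every document. In each clause, all three literals are then predictive and exactly one has label 1. Each variable thus has a predictive literal, and its document forces its two literals to have opposite labels. The labeling is therefore a solution, which we can verify. □

### A.2 Proof of Theorem 2

We first assume that all estimates have the stated accuracy, and account for their cost at the end.

For $u\in H$ we have $f_u\ge h$ and $\hat f_u/2\le f_u\le2\hat f_u$. Since $\sum_uf_u\le c$, it follows that

$$\sum_{u\in H}\hat f_u\le2c,\qquad |H|\le c/h\le(cs/\kappa)^7 .$$

In particular there are at most $N$ signatures. Since $R\in S$, we have $\Pr(R=u)\le f_u$, and hence

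$$\Pr(R\notin H)\le3sh,\qquad\Pr(R\notin H_0)\le3sh_0.\tag{2}$$

Let $P_0=P\cap H_0$. The *anchor* $a(G)$ of a signature is its first predictive topic, if it has one. Call $G$ *good* if it has an anchor and adopts $(a(G),u)$ for every $u\in P_0$. Otherwise call it *bad*.

**Lemma 6.** *$\Pr(\theta\notin A_\Gamma)\le5\kappa$, and $\sum_{G\text{ bad}}\hat q_G\le8\kappa^2$.*

*Proof.* The first probability is at most the sum of $v_{Gtu}$ over adopted pairs. As $\sum_G\hat q_G\le2$, this sum is at most $\zeta+\alpha\cdot c\cdot2c\cdot2\le5\kappa$.

For the second claim, take any $u\in P$. Then

$$\Pr(\theta_u>M\theta_R\mid\theta)=\sum_{t\in P:\ \theta_t<\theta_u/M}\frac{\theta_t}{\theta(P)}\le\frac sM\Pr(R=u\mid\theta),$$

so $\Pr(\theta_u>M\theta_R)\le sf_u/M$.

If $R\in H$, then $\Gamma$ has an anchor and $\theta_{a(\Gamma)}\ge\theta_R$. By (2), the signatures without an anchor have $\hat q$-mass at most $3sh+\zeta\le4\kappa^2$. Summing over the other signatures, for $u\in P_0$,

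$$\sum_G\hat v_{G,a(G),u}\le\zeta+3sh+\frac{sf_u}M\le\frac{4sh_0+sf_u}M\le\frac{4s\hat f_u}M .$$

Each $G$ that does not adopt $(a(G),u)$ contributes more than $\alpha\hat f_u\hat q_G$ to this sum. Such signatures therefore have $\hat q$-mass at most $4s/(\alpha M)=4\kappa^2/s$. Summing over $u\in P_0$ completes the proof. □

**Lemma 7.** *The cells are nonnegative, they sum to at most 1, and $\pi_G$ vanishes outside $A_G$. Moreover,*

$$\sum_G|L_G-\mathbb E\pi_G|\le h,\qquad\sum_{G\text{ good}}\mathbb E\pi_G\ge1-18\kappa .$$

*Proof.* The offer $o_G$ is supported on $A_G$, and the offers in a round sum to at most $\pi_\bot$. This gives the first sentence. Each round adds at most $\zeta$ to $\sum_G|L_G-\mathbb E\pi_G|$, and $J\zeta=h$. In particular $\sum_GL_G\le2$.

We always have $L_G\le\hat q_G/\kappa$, with equality for inactive $G$. By Lemma 6, the bad cells have total mass at most $8\kappa+h\le9\kappa$. Also, at termination,

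$$\Pr(\Gamma\text{ is inactive})\le\zeta+\kappa\sum_GL_G\le3\kappa .$$

It remains to bound the unassigned mass. Fix $\theta$ and a round with $n(\theta)>0$, and suppose that a fraction $\varphi$ of these $n(\theta)$ signatures is deactivated. The rest accept their whole offers. So $\pi_\bot(\theta)$ is multiplied by at most $\varphi$, while $n(\theta)$ is multiplied by $1-\varphi$. Their product shrinks by a factor of at least 4.

At termination, therefore, $\pi_\bot(\theta)n(\theta)\le N4^{-J}\le\kappa$. If $\Gamma$ is active and $\theta\in A_\Gamma$, then $n(\theta)\ge1$ and so $\pi_\bot(\theta)\le\kappa$. Hence $\mathbb E\pi_\bot\le\kappa+3\kappa+5\kappa=9\kappa$. □

**Bounding the gains.** Write $\operatorname{avg}$ for an average over the rounds of Algorithm 3. We use the standard guarantee for exponential weights [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled]: with at most $I$ experts, gains in $[-1,1]$ and step size $h$, the average regret after $m$ rounds is at most $(\ln I)/(hm)+h/2$. For our number of rounds this is at most $h$. So for every $G$ and every triple $i$,

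$$\operatorname{avg}\tilde g_{G,i}\le\operatorname{avg}\langle w_G,\tilde g_G\rangle+2hL_G .$$

This also holds when $L_G=0$, since then $\tilde g_G=0$.

By (1), $\langle w_G,g_G\rangle=0$ in every round. Since $|g_{G,i}|\le2\,\mathbb E\pi_G$ and clipping is 1-Lipschitz, Lemma 7 gives

$$\sum_G\|\tilde g_G-g_G\|_\infty\le\zeta+2h\le3h$$

in every round. Replacing $\tilde g$ by $g$ on both sides of the regret bound, we get

$$\sum_{G\text{ good}}\max_i\ \operatorname{avg}g_{G,i}\le3h+3h+4h=10h.\tag{3}$$

**Bounding the error.** Let $\beta(\theta)=\theta(P\setminus P_0)/\theta(P)$, so that $\mathbb E\beta\le3sh_0$ by (2). Let $p^0(\theta)$ be the label distribution obtained using only the topics of $P_0$, chosen arbitrarily if $\beta=1$. Then $p^*=(1-\beta)p^0+\beta p'$ for some probability vector $p'$. The simplex has diameter $\sqrt2$, so every probability vector $p$ satisfies

$$\langle p^0-p,\ p^*-p\rangle\ge\|p^*-p\|_2^2-2\beta .$$

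Take a good $G$ with anchor $a$, and a document $\theta\in A_G$. Then $\theta_u\le M\theta_a$ for all $u\in P_0$, so none of these $x_{au}$ is truncated. Put $m_G=\sum_{u\in P_0}x_{au}$. Because $\theta_a\le\theta(P)$,

$$\sum_{u\in P_0}x_{au}e_{\ell(u)}=m_G\,p^0,\qquad\frac{1-\beta}M\le m_G\le s .$$

(If $\theta_a=0$, then $\beta=1$ and $m_G=0$, and both statements still hold.)

The functions $\pi_G$, $x_{au}$ and $p_G$ depend only on $\theta$, so we may replace $e_Y$ by $p^*$ in the definition of $g$. Thus

$$\begin{aligned}\sum_{u\in P_0}g_{G,a\,u\,\ell(u)}&=\mathbb E\big[\pi_G\,m_G\,\langle p^0-p_G,\ p^*-p_G\rangle\big]\\&\ge\frac1M\,\mathbb E\big[\pi_G(1-\beta)\|p^*-p_G\|_2^2\big]-2s\,\mathbb E[\pi_G\beta].\end{aligned}$$

Average over rounds, sum over good $G$, and apply (3):

$$\operatorname{avg}\sum_{G\text{ good}}\mathbb E\big[\pi_G(1-\beta)\|p^*-p_G\|_2^2\big]\le M(10sh+6s^2h_0)\le7\kappa .$$

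Squared distance is convex, and is at most 2 on the simplex. With Lemma 7, this yields

$$\mathrm{err}(\hat p)\le7\kappa+2\,\mathbb E\beta+2\cdot18\kappa\le44\kappa\le\epsilon .$$

**The cost of the estimates.** Let $\Phi$ be a function of an example with values in $\mathbb R^D$ and $\|\Phi\|_1\le B$. The average of $m$ independent copies has expected $\ell_2$ error at most $B/\sqrt m$, and so expected $\ell_1$ error at most $B\sqrt{D/m}$. By McDiarmid's inequality, $O(B^2(D+\ln(1/\delta'))/\zeta^2)$ examples give an estimate with probability $1-\delta'$.

With statistical queries, we follow Feldman et al. [2017]. Pad $\Phi$ with zeros to a power-of-two dimension $D'<2D$, and let $\mathsf H$ be the $\pm1$ Hadamard matrix of that order. Query the coordinates of $\mathsf H\Phi/B$, which lie in $[-1,1]$, and invert. Since $\mathsf H/\sqrt{D'}$ is orthogonal, tolerance $\tau$ gives $\ell_2$ error at most $B\tau$. So $\tau=\zeta/(B\sqrt D)$ suffices.

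The algorithms estimate poly many vectors, each with $D\le NI$ and $B\le2I$, and both $I$ and $1/\zeta$ are at most poly. The frequencies $f_u$ need $T$ queries of tolerance $h$. Alternatively, $O(c\ln(e/\delta')/h^2)$ examples give them to $\ell_2$ error $h$, because the indicator vector of $S$ has $\ell_2$ norm at most $\sqrt c$. A union bound over the estimates handles the failure probability. Finally, all offers, cells and predictors can be evaluated on a given document in $N\cdot\mathrm{poly}$ operations, by replaying Algorithm 2 with the stored values $\rho_G$. This proves (a) and (b). □

## B Proofs of Theorems 3 and 5

The notation introduced here is local to this section. Fix integers $r>d\ge1$ and a number $0<\eta<1$. Constants may depend on these three values only. For a large integer $n$, put

$$K=17d^2,\qquad L=\lceil(d+1)\log_4n\rceil,\qquad W=4^L\ge n^{d+1}.$$

### B.1 Measures with vanishing marginals

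Call a signed measure on a Boolean cube *null* if all its marginals on at most $d$ coordinates vanish. A null measure has total mass zero, and its product with any signed measure is null.

Let $U_t$ be the uniform distribution on strings of weight $t$ in $\{0,1\}^m$. For distinct $t_0,\dots,t_d\in[m]$, the measure

$$U_0-\sum_{i=0}^dc_iU_{t_i},\qquad c_i=\prod_{j\ne i}\frac{t_j}{t_j-t_i},\tag{4}$$

is null. Indeed, under $U_t$ any $e\le d$ given bits are all 1 with probability $\binom te/\binom me$. This is a polynomial in $t$ of degree at most $d$, so Lagrange interpolation applies.

**The guard measures.** Fix a prime $q>r$, and let $F$ be a uniformly random monic polynomial of degree $d$ over $\mathbb F_q$. Let $\gamma$ be the law of the string $g\in\{0,1\}^r$ with $g_u=\mathbf 1\{F(u)\ne0\}$. Any $d$ of its bits are independent, and each equals 1 with probability $1-1/q$.

The support of $\gamma$ consists exactly of the strings with at most $d$ zeros: a zero set $Z$ is realized by $X^{d-|Z|}\prod_{u\in Z}(X-u)$. In particular $\gamma(0)=0$. Let $\psi$ be the null measure (4) on $\{0,1\}^r$ with nodes $r-d,\dots,r$. Then, for a constant $C_1$,

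$$\psi(0)=1,\qquad|\psi(g)|\le C_1\gamma(g)\quad\text{for }g\ne0.\tag{5}$$

**The ladder measure.** The *level* of a matrix $x\in\{0,1\}^{L\times K}$ is the largest index of a nonzero row, or 0 if $x=0$.

**Lemma 8.** *There is a null measure $\nu$ on $\{0,1\}^{L\times K}$ with $\|\nu\|_1=1$ such that:*

1. *every matrix in its support has at most $K$ ones;*
2. *the matrices of level $l$ have $|\nu|$-mass at most $6\cdot4^{-l}$;*
3. *$(-1)^l\nu(x)\ge0$ whenever $x$ has level $l<L$.*

*Proof.* Apply (4) on $\{0,1\}^K$ with $t_0=1$ and $t_i=17i^2$ for $1\le i\le d$. Then $c_0>0$, and for $i\ge1$,

$$|c_i|=\frac1{17i^2-1}\cdot\frac{2(d!)^2}{(d-i)!\,(d+i)!}\le\frac1{8i^2}.$$

These bounds sum to less than $1/4$. Separating positive and negative coefficients gives a null measure $U_0-A+B$. Here $A$ and $B$ are nonnegative measures on nonzero strings, with $\|B\|_1\le1/4$ and $\|A\|_1=1+\|B\|_1$.

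Now form the following measure on matrices, with one factor per row and all unspecified rows equal to zero:

$$\nu'=\sum_{l=1}^L(-1)^{l-1}B^{\otimes(l-1)}\otimes(U_0-A+B).$$

Each summand has zero marginal on any $d$ columns. The sum telescopes to

$$\nu'=U_0+\sum_{l=1}^L(-1)^lB^{\otimes(l-1)}\otimes A+(-1)^{L-1}B^{\otimes L},$$

which satisfies 2 and 3.

Push $\nu'$ forward by the map that keeps only the last one in each column. This map preserves levels and acts on each column separately. So the image is null and satisfies 1–3. It has mass 1 at the zero matrix, so its norm is at least 1. Dividing by the norm gives $\nu$. □

### B.2 Choosing the decoys

There are $r$ *guard slots*, one for each bit of $g$. There are $LK$ *ladder slots*, one for each entry of $x$, ordered row by row; those in row $l$ have level $l$. There is also a *default slot*, of level 0. Let $\mathrm{top}(x)$ be the last ladder slot at which $x$ has a one, or the default slot if $x=0$.

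Let $\mu$ be the product distribution on $z=(g,x)$ in which guard bits have mean $1-1/q$ and bits of level $l$ have mean $(l+1)^{-2}$. We also write $\mu$ for its marginals. Let $\omega$ be the distribution on slots that gives $(1-\eta/4)/r$ to each guard slot, and divides the rest among the other slots in proportion to $2^{-\text{level}}$.

Take $x$ of level $l$ in the support of $\nu$. Since $\prod_{i\ge1}(1-(i+1)^{-2})=1/2$ and $x$ has at most $K$ ones,

$$\mu(x)\ge2^{-K}(l+1)^{-2K}.$$

Also $\omega(\mathrm{top}(x))\ge\eta2^{-l}/(4K+4)$ and $|\nu(x)|\le6\cdot4^{-l}$. As $2^{-l}(l+1)^{2K}$ is bounded, there is a constant $C_2$ such that, for all $x$,

$$|\nu(x)|\le C_2\,\mu(x)\,\omega(\mathrm{top}(x)).\tag{6}$$

For a label $y\in\{\pm1\}$ and a slot $j$, define

$$V(x,y,j)=|\nu(x)|\,\mathbf 1\{y=\operatorname{sign}\nu(x),\ j=\mathrm{top}(x)\}.$$

With $\epsilon_0=\eta/(12C_1C_2)$, put

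$$Q(g,x,y,j)=\tfrac12\gamma(g)\mu(x)\omega(j)+\epsilon_0\,\psi(g)\Big[V(x,y,j)-\tfrac12\mathbf 1\{g\ne0\}\,y\,\nu(x)\,\omega(j)\Big].$$

**Lemma 9.** *$Q$ is a probability distribution with the following properties.*

1. *$Q(0,x,y,j)=\epsilon_0V(x,y,j)$.*
2. *For $g\ne0$, $Q$ lies between $1-\eta/4$ and $1+\eta/4$ times $\frac12\gamma(g)\mu(x)\omega(j)$.*
3. *Given $(g,x)$ with $g\ne0$, the label $y$ is uniform.*
4. *For each $(y,j)$, the measure $Q(\cdot,\cdot,y,j)-\frac12\omega(j)\mu$ is null.*

*Proof.* Part 1 holds because $\gamma(0)=0$ and $\psi(0)=1$. By (6), the bracket has absolute value at most $\frac32C_2\mu(x)\omega(j)$, which with (5) gives part 2. For $g\ne0$, the sum of the bracket over $j$ is $\frac12|\nu(x)|$ for either value of $y$, which gives part 3.

The measure in part 4 is a sum of three product measures, with null factors $\gamma-\mu$, $\psi$ and $\nu$ respectively. Finally, $Q\ge0$ by parts 1 and 2, and its total mass is 1 by part 4. □

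Define

$$\Lambda_{y,j}(z)=\frac{Q(z,y,j)}{\frac12\omega(j)\mu(z)} .$$

By parts 1 and 2, inequality (6) and the bound $\mu(g)\ge q^{-r}$, these functions are at most a constant $C_3$. Expand them in the orthonormal product basis for $\mu$. By part 4, each has mean 1, and $\widehat\Lambda_{y,j}(E)=0$ for every set $E$ of slots with $1\le|E|\le d$.

### B.3 Planting a secret

Let $\sigma=(\sigma_{u,i})$ consist of independent bits, one for each guard or ladder slot $u$ and each $i\in[n]$. The bit $\sigma_{u,i}$ is distributed like bit $u$ of $\mu$. An *index vector* $\mathbf i$ chooses $i_u\in[n]$ for each such slot, and determines the string

$$z=(g,x)=\sigma(\mathbf i)=(\sigma_{u,i_u})_u .$$

Let $D_0$ be the distribution in which $\mathbf i$ and $y$ are uniform, $j\sim\omega$, and all three are independent. For a function $\phi(\mathbf i,y,j)$, put

$$F_\phi(\sigma)=\mathbb E_{D_0}\big[\phi\cdot\Lambda_{y,j}(\sigma(\mathbf i))\big].$$

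Whenever $F_1(\sigma)>0$, define the distribution $D_\sigma$ by $\mathbb E_{D_\sigma}\phi=F_\phi(\sigma)/F_1(\sigma)$. Under $D_\sigma$, the law of $(y,j)$ given $\mathbf i$ is $Q(y,j\mid z)$.

Given a large $T$, take the largest $n$ with $1+n(2r+KL)\le T$. Then $n=T^{1-o(1)}$. Fix $0<\xi\le1/2$, and set

$$\tau=T^{-(d+1)/2+\xi},\qquad m=n^{\xi/(d+1)}.$$

Note that $\tau\to0$ and $1/W=o(\tau)$.

**Lemma 10.** *For each $\phi$ with values in $[-1,1]$, with probability at least $1-2e^{-m}$ over $\sigma$, we have $F_1\ge0.9$ and $|\mathbb E_{D_\sigma}\phi-\mathbb E_{D_0}\phi|\le\tau/4$. Also, with probability $1-o(1)$,*

$$D_\sigma(g=0)=\epsilon_0+o(1),\qquad D_\sigma(g=0,\ x\text{ has level }L)\le\tau/9.\tag{7}$$

*Proof.* For each $\mathbf i$, the string $\sigma(\mathbf i)$ has law $\mu$. Hence $\mathbb E_\sigma F_\phi=\mathbb E_{D_0}\phi$.

Expand $F_\phi$ in the orthonormal product basis for $\sigma$. A nonzero coefficient is indexed by a set $E$ of slots and a choice of indices $\mathbf a\in[n]^E$, and it equals

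$$n^{-|E|}\,\mathbb E_{D_0}\big[\phi\,\widehat\Lambda_{y,j}(E)\ \big|\ \mathbf i_E=\mathbf a\big].$$

Since $(y,j)$ is independent of $\mathbf i$ under $D_0$, the squares of these coefficients, summed over $\mathbf a$, total at most $n^{-|E|}\,\mathbb E_{y,j}\widehat\Lambda_{y,j}(E)^2$.

We use the general hypercontractivity theorem [O'Donnell, 2014, Chapter 10] in the following form. If $f$ is a function of independent bits, each taking both values with probability at least $\lambda$, and if $m>2$, then

$$\|f\|_m^2\le\sum_E(m/\lambda)^{|E|}\hat f(E)^2 .$$

Here $\lambda=\min\{1/q,(L+1)^{-2}\}=n^{-o(1)}$, and $m\le\lambda n$ for large $n$. By Parseval's identity and the vanishing of degrees $1,\dots,d$,

$$\|F_\phi-\mathbb EF_\phi\|_m\le C_3\Big(\frac m{\lambda n}\Big)^{(d+1)/2}=n^{-(d+1)/2+\xi/2+o(1)}\le\frac\tau{10e}.$$

Markov's inequality gives $\Pr(|F_\phi-\mathbb EF_\phi|>\tau/10)\le e^{-m}$. Apply this to $\phi$ and to the constant function 1, and take the ratio. This proves the first claim.

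For (7), the quantity $\mathbb E_{D_0}[\mathbf 1\{g=0\}\Lambda_{y,j}(\sigma(\mathbf i))]$ has mean $Q(g=0)=\epsilon_0$. The same expansion, applied to $\mathbf 1\{g=0\}\Lambda_{y,j}$, bounds its variance by $C_3^2/n$. Chebyshev's inequality now gives the first statement, since $F_1=1+o(1)$ with probability $1-o(1)$.

The corresponding quantity for the second event has mean at most $6/W=o(\tau)$, by Lemma 8. Markov's inequality gives the second statement. □

### B.4 The hard PDM

**Topics.** The default slot has one topic, which is predictive with label $+1$. A ladder slot $u$ of level $l$ has topics $(u,i)$ for $i\in[n]$. Such a topic is predictive, with label $(-1)^l$, exactly when $\sigma_{u,i}=1$. A guard slot $u$ has topics $(u,i,+1)$ and $(u,i,-1)$. These are predictive, with the indicated labels, exactly when $\sigma_{u,i}=1$. Unused topics bring the total to $T$.

**Documents.** The document $\theta$ with index vector $\mathbf i$ is proportional to the following weights:

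- $1$ on the default topic;
- $W^e$ on $(u,i_u)$, where $u$ is the $e$th ladder slot;
- $W^{KL+1}$ on each of $(u,i_u,\pm1)$, for each guard slot $u$.

The document determines $\mathbf i$, and its weights have $O(\log^2T)$ bits. Given $(\mathbf i,y)$, let $t(u)$ be the document's topic in slot $u$. For a guard slot this means $(u,i_u,y)$.

**Ideal examples.** Draw $(\mathbf i,y,j)\sim D_\sigma$. If $g=0$, put $j^\circ=\mathrm{top}(x)$, which equals $j$ by Lemma 9(1). If $g\ne0$, let $j^\circ$ be uniform on $\{u:g_u=1\}$ given $(\mathbf i,y)$, and couple it maximally with $j$. Put $R^\circ=t(j^\circ)$.

By Lemma 9(3), given the document, $R^\circ$ is uniform on its heaviest predictive topics. By Lemmas 8(3) and 9(1), $\ell(R^\circ)=y$ unless $g=0$ and $x$ has level $L$. The ideal feedback $S^\circ$ depends on the theorem being proved.

*For Theorem 3,* take $d=c-2$, $r=c-1$ and $\eta=1/2$. Let

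$$S^\circ=\{t(j)\}\cup\{t(u):u\text{ a guard slot}\}.$$

Then $|S^\circ|\le c$ and $R^\circ\in S^\circ$.

*For Theorem 5,* take $d=\lceil2b\rceil$, $r=\lceil4d/\eta\rceil$ and $\xi=1/2$, so that $\tau\le T^{-b}$. Let $S^\circ=\{t(j)\}$. When $g\ne0$, Lemma 9(2) shows that each guard slot $u$ satisfies

$$\Pr(j=u\mid\mathbf i,y)\ge\frac{(1-\eta/4)^2}{(1+\eta/4)\,r}\ge\frac{1-\eta}{r-d}\ge(1-\eta)\Pr(j^\circ=u\mid\mathbf i,y).$$

The last step uses that $g$ has at least $r-d$ ones. When $g=0$ we have $j=j^\circ$. The maximal coupling therefore gives $\Pr(S^\circ=\{R^\circ\}\mid\theta,R^\circ)\ge1-\eta$.

In both cases, $(\theta,y,S^\circ)$ is a function of $(\mathbf i,y,j)$ that does not depend on $\sigma$.

**Actual examples.** In any document, the lighter predictive topics together weigh at most $2/W$ times as much as a heaviest one. So, given $\theta$, the law of $R^\circ$ is within total variation distance $2/W$ of the law prescribed by the PDM. Draw $R$ from the latter law, maximally coupled with $R^\circ$ and conditionally independent of everything else given $(\theta,R^\circ)$. Set

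$$Y=\ell(R),\qquad S=\begin{cases}S^\circ&\text{if }R=R^\circ,\\ \{R\}&\text{otherwise.}\end{cases}$$

These examples follow the PDM exactly. Their feedback is $c$-vague in the first case and $\eta$-faulty in the second. When (7) holds,

$$\Pr\big((\theta,Y,S)\ne(\theta,y,S^\circ)\big)\le2/W+\tau/9\le\tau/4.\tag{8}$$

### B.5 Completing the proofs

Let $a=\xi/(2d+2)$, and consider a learner that makes at most $\exp(T^a)$ queries. Fix its random bits, and answer each query by its expectation on $(\theta,y,S^\circ)$ under $D_0$. The resulting queries and the output $p$ do not depend on $\sigma$.

Write $\Delta=p_{+1}-p_{-1}$ and $\Delta^*=p^*_{+1}-p^*_{-1}$. We may assume that $p$ takes values in the simplex, since projecting onto it cannot increase the error. Add one more query, $Y\Delta(\theta)$, whose expectation under $D_0$ is zero.

Since $T^a=o(m)$, Lemma 10, inequality (8) and a union bound give the following with probability $1-o(1)$ over $\sigma$: statement (7) holds, and every answer is within $\tau/2$ of its expectation on actual examples. For such $\sigma$, the answers are legitimate, the learner outputs $p$, and

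$$|\mathbb E[\Delta\Delta^*]|=|\mathbb E[Y\Delta]|\le\tau .$$

A document with $g=0$ has a unique heaviest predictive topic, so there $|\Delta^*|\ge1-4/W$. By (7),

$$\mathrm{err}(p)=\tfrac12\,\mathbb E(\Delta-\Delta^*)^2\ \ge\ \tfrac12\,\mathbb E(\Delta^*)^2-\tau\ \ge\ \epsilon_0/2-o(1).$$

Finally, consider the oracle that returns the $D_0$ expectation whenever this is a legitimate answer, and the true expectation otherwise. Averaging over the learner's random bits, there is a $\sigma$ for which the learner's error against this oracle exceeds $\epsilon=\epsilon_0/3$ with probability $1-o(1)$. The constant $\epsilon_0$ depends only on $d$, $r$ and $\eta$. This proves Theorems 3 and 5. □
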